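# First-Best Strategic Classification with Endogenous Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

When strategic responses change outcomes, an ideal decision maker would observe where each agent starts and set her a personal target at the limit of her reach. A classifier sees only where agents end up, and a linear one moves only those near its boundary. We show that this handicap can vanish in high dimension. Assume a single-index outcome law and linear-decomposable costs, and let every agent have $k$ features of maximal productivity. We construct a classifier, drawn once at random and then published, whose expected improvement-aware error is within $\widetilde O(k^{-1/2})$ of the ideal, and hence of **every** classifier. This holds for every population, even if each agent's productive features are private. The best linear classifier can be worse by a constant. Nearly the same rate is attained in polynomial time, and the outcome law may be estimated from pre-deployment data. For agents with any common cost vector, we determine the minimax excess error over all classifiers up to logarithmic factors. With equally productive features it is $\widetilde\Theta(d^{-1/2})$ for one-sided costs and $\widetilde\Theta(d^{-1})$ for weighted $\ell_1$ costs.

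## 1 Introduction

In *strategic classification* (Hardt et al., 2016), agents pay to change their features in order to be accepted. If the changes are real, as with coursework or debt repayment, the classifier also determines how much agents improve. Shrivastava et al. (2026) model this by drawing labels from a fixed single-index law at the post-response features. They restrict attention to linear classifiers, because the non-strategic Bayes classifier is linear, and prove generalization bounds for that class.

This leaves open what the best improvement-aware classifier is and whether it can be learned. The obstacle is an incentive constraint. A target that stretches a weak agent is easy for a strong one, and the classifier cannot tell which of them has arrived at it.

In this paper we show that many features suffice to overcome this constraint. We construct an *improvement meter*, a public function of the final features alone. Across agents who have not moved, it varies only slowly with qualification. Each agent, however, can raise it as fast as she raises her qualification, and no faster. A threshold on the meter therefore demands almost the same improvement from everyone, while a separate linear test decides who is admitted.

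With $d$ equally productive features, the worst-case excess error over the best of all classifiers is as follows.

| Classifier | One-sided cost | Weighted $\ell_1$ cost |
|---|---|---|
| Best linear classifier | $\Omega(1)$ | $\Omega(1)$ |
| Ours, linear time | $\widetilde O(d^{-1/4})$ | $\widetilde O(d^{-1/2})$ |
| Ours, polynomial time | $O(d^{-1/2+\epsilon})$ | $O(d^{-1+\epsilon})$ |
| Ours, time $d^{O(\log d)}$ | $\widetilde O(d^{-1/2})$ | $\widetilde O(d^{-1})$ |
| Any learner, any finite sample | $\Omega(d^{-1/2})$ | $\Omega(d^{-1})$ |

Theorem 6.2 gives the rate for arbitrary productivities.

**Paper Organization.** Section 2 describes the model. Section 3 defines the first-best benchmark and shows that linear classifiers miss it. Section 4 constructs our classifier for a known outcome law, and Section 5 treats an estimated one. Section 6 gives matching lower bounds. Full proofs are in the appendices.

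### 1.1 Related work

Kleinberg and Raghavan (2020) show that linear rules suffice to incentivize a single known agent. For a population, Haghtalab et al. (2020) approximate the best linear threshold under Euclidean costs and ask about $\ell_1$ costs. Ahmadi et al. (2022a) give algorithms and hardness results for agents who can both game and improve. Closest to our question, Ahmadi et al. (2022b) place targets on a single skill axis and identify the interference between targets meant for different agents. We determine how many dimensions are needed to remove that interference.

Nonlinear strategic classifiers are studied by Trachtenberg and Rosenfeld (2025) and Geary et al. (2026). The learning guarantees of Attias et al. (2025), Filmus et al. (2026) and Shrivastava et al. (2026) concern a fixed hypothesis class. Our benchmark is unrestricted.

Several of our ideas have precedents. Jackson and Sonnenschein (2007) relax incentive constraints by linking many independent decisions with a known prior. The meter resembles a proof of work (Dwork and Naor, 1992), and random monotone sets with large boundary go back to Talagrand (1996). We use subtractive dither (Schuchman, 1964) and the max-sum recursion of hierarchical directed polymers (Derrida and Griffiths, 1989) to obtain superconcentration (Chatterjee, 2014). Our lower bound is related to reverse isoperimetric inequalities for parallel sets (Jog, 2020; Nayar, 2021).

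## 2 Settings

An *agent* is a pair $(x,\alpha)$ of features $x\in\mathbb R^d$ and cost coefficients $\alpha\in(0,\infty)^d$. A *population* $\mathcal D$ is any distribution over agents. The benefit of acceptance is normalized to $1$. Logarithms are natural unless a base is shown.

**Definition 2.1 (Linear-decomposable costs).** The *one-sided* cost is $c(x,z)=\sum_j\alpha_j(z_j-x_j)_+$. The *two-sided* cost is $c(x,z)=\sum_j\alpha_j|z_j-x_j|$.

Shrivastava et al. use the one-sided cost with a common $\alpha$.

**Definition 2.2 (Best response).** A *classifier* is a Borel map $f:\mathbb R^d\to\{0,1\}$ together with a Borel choice of responses $x^f\in\arg\max_{z\in\mathbb R^d}\{f(z)-c(x,z)\}$. Ties are broken as usual: an indifferent agent chooses acceptance, a rejected agent stays at $x$, and $x^f\ge x$ if $f$ is monotone.

**Assumption 1 (Single-index model).** The label at $z$ is Bernoulli with mean $\eta(z)=g(s(z))$, where $s(z)=w^{\star\top}z$ is the *score* and $w^\star\ge0$. The link $g:\mathbb R\to[0,1]$ is $C^1$ with $g'>0$, satisfies $g(b^\star)=1/2$ for some $b^\star$, and has $L:=\sup_t(1+|t|)g'(t)<\infty$.

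Logistic and probit links qualify. The conditions on $g$ serve only to convert bounds on improvement into bounds on error.

**Definition 2.3 (Improvement and error).** An agent's *improvement* is $I_f=s(x^f)-s(x)$. The *improvement-aware error* $\mathrm{err}_{\rm Imp}(f)$ is the probability that $f(x^f)$ differs from a label drawn at $x^f$.

The *productivity* of feature $j$ for an agent is $p_j=w^\star_j/\alpha_j$. It is the score she gains by spending her whole benefit on that feature. We rescale $w^\star$ and $g$ so that the largest productivity in the population is at most $1$.

**Definition 2.4 (Versatility).** For $\gamma\in[0,1)$, an agent is *$(k,\gamma)$-versatile* if all her productivities are at most $1$ and at least $k$ of them are at least $1-\gamma$.

These $k$ features may be private and may depend arbitrarily on $x$. When we speak of *common costs*, we rescale and sort the features so that $\alpha_j=1$, $w^\star=p$ and $1=p_1\ge\dots\ge p_d$. Every agent is then $(k,1-p_k)$-versatile whenever $p_k>0$.

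## 3 Preliminaries

Proofs for this section are in Appendix A. No agent pays more than $1$, so $I_f\le1$. An agent with score $s$ is misclassified with probability $g(s)$ if rejected and $1-g(s+I_f)$ if accepted. This gives the following benchmark.

**Observation 3.1 (First best).** Every classifier satisfies
$$\mathrm{err}_{\rm Imp}(f)\ \ge\ \mathrm{err}_{\rm FB}:=\mathbb E\,\min\{g(s(x)),\,1-g(s(x)+1)\}.$$

Let $\theta\in[b^\star-1,b^\star]$ solve $g(\theta)+g(\theta+1)=1$. The first best rejects agents with score below $\theta$, and accepts all others after they improve by $1$. For an agent with score $s\ge\theta$, the *excess* of her error over the first best is
$$g(s+1)-g(s+I_f)\ \text{ if accepted},\qquad g(s)+g(s+1)-1\ \text{ if rejected}.\tag{1}$$

Our lower bounds use common costs and the slab
$$\Omega_{K,R}=\{x:\ \theta+1\le s(x)\le\theta+1+K,\ \ |x_j|\le R\ \text{ for } j\ge2\},$$
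where $K\ge2$ and $R\ge\max\{d,K\}$. Put $\mu=\min_{[\theta,\theta+4]}g'>0$.

**Proposition 3.2 (Linear classifiers).** For $x$ uniform on $\Omega_{K,R}$, every linear classifier has $\mathbb E(I_f)_+\le1/K$. For $K=2$, every linear classifier has $\mathrm{err}_{\rm Imp}(f)\ge\mathrm{err}_{\rm FB}+\mu/2$.

This holds in every dimension and for all productivities.

## 4 First-Best Classification with Oracle Access

In this section $\eta$ is known. Nothing is known about the population except that its agents are $(k,\gamma)$-versatile. Proofs are in Appendix B.

> **Algorithm 1: Meter**
>
> **Input:** $w^\star$, $k$, a slope $\kappa\in(0,1/2]$, and integers $N\ge16$, $\ell\ge16\log N$, $h\ge0$ with $m:=\ell2^h\le k/(2\log k)$.
>
> 1. Place each feature independently in one of $m$ groups, uniformly at random. Let $y_i(z)$ be the sum of $w^\star_jz_j$ over group $i$.
> 2. Set $r=16/(\kappa m)$ and $T=r/\kappa$. Let $\phi$ be the continuous staircase with $\phi(0)=0$ that has slope $1$ on the *ramps* $[0,r]+T\mathbb Z$ and is flat elsewhere.
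> 3. A *grade* for group $i$ is the function $z\mapsto\phi(y_i(z)+U)-\kappa U$. Every grade uses a fresh $U\sim\mathrm{Unif}[0,T)$.
> 4. A *level-0 total* on $\ell$ consecutive groups is the sum of one grade for each.
> 5. A *level-$(t+1)$ total* on $\ell2^{t+1}$ consecutive groups is the maximum of $N$ independent sums. Each sum adds a level-$t$ total on the first half of the groups to one on the second half.
> 6. Draw two independent level-$h$ totals $\Psi,\Psi'$. **Return** $\Phi=\Psi-\Psi'(0)$.

Drawing or evaluating $\Phi$ takes $O(d+mN^h)$ arithmetic operations. Its accuracy is governed by
$$q=\frac{\log N+2\log\log N}{\log(N/4)},\qquad \sigma=\sqrt\ell\,q^h,\qquad Q=\frac{256\,k\,\sigma\log(4k)}{m},\qquad \omega=\frac{Q}{2\kappa k}.$$

**Lemma 4.1 (Improvement meter).** For all $x$ and $z$,

- **(M1)** $\Phi(z)-\Phi(x)\le\sum_jw_j^\star(z_j-x_j)_+$. In particular, $\Phi$ is monotone.

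If $\kappa\ge Q/k$, then for each $(k,\gamma)$-versatile agent, with probability at least $1-4/k$:

- **(M2)** $|\Phi(x)-\kappa s(x)|\le\omega$;
- **(M3)** some $z\ge x$ with $c(x,z)\le1$ has $\Phi(z)-\Phi(x)=s(z)-s(x)=1-\gamma$.

*Proof overview.* Each grade has average slope $\kappa$, but an agent sits on a ramp in about a $\kappa$ fraction of the grades. By climbing those ramps she raises $\Phi$ at rate $1$. The difficulty is the rounding noise in (M2), which grows like $\sqrt m$ for a plain sum. Taking maxima compresses it, so that doubling the number of groups multiplies the noise by only $q$. This factor tends to $1$ as $N$ grows.

**Lemma 4.2 (Parameters).** For all large $k$, the parameters can be chosen to give any one of the following:

1. $Q=\widetilde O(\sqrt k)$ and time $O(d)$, with $h=0$;
2. $Q=O_\epsilon(k^\epsilon)$ and time $O(d)+k^{O_\epsilon(1)}$, for any fixed $\epsilon>0$;
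3. $Q=O(\log^6k)$ and time $O(d)+k^{O(\log k)}$.

The classifier combines a linear test with a test on the meter. For one-sided costs it is the monotone rule
$$f(z)=\mathbf 1\{s(z)\ge\theta+1\ \text{ and }\ \Phi(z)\ge\kappa\theta+1-\gamma-\omega\}.\tag{2}$$
For two-sided costs we take $\kappa=1/3$ and
$$f(z)=\mathbf 1\{s(z)\ge\theta+1\ \text{ and }\ \Phi(z)-\tfrac13s(z)\ge\tfrac23(1-\gamma)-\omega\}.\tag{3}$$
All random choices are published, so agents face a deterministic rule that they know completely.

**Theorem 4.3 (Guarantee for each agent).** Let $Q/k\le\kappa\le1/2$, and fix a $(k,\gamma)$-versatile agent. If $s(x)<\theta$, she is rejected. If $s(x)\ge\theta$, then with probability at least $1-4/k$ both of the following hold.

1. She is accepted, provided $s(x)\ge\theta+\gamma$.
2. If she is accepted, then
$$1-I_f\le\begin{cases}\gamma+\dfrac{Q}{\kappa k}+\kappa\,(s(x)-\theta)&\text{(one-sided)},\\[2mm]4\gamma+18Q/k&\text{(two-sided)}.\end{cases}$$

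This theorem does not involve the link and holds for any cutoff $\theta$. For scores in $[\theta,\theta+K]$ with $1\le K\le k/(4Q)$, the choice $\kappa=\sqrt{Q/(Kk)}$ gives a one-sided shortfall of at most $\gamma+2\sqrt{QK/k}$. Thus even agents who pass the linear test by a wide margin improve almost as much as they can.

**Theorem 4.4 (First-best error).** Let $4Q\le k$, and take $\kappa=\sqrt{Q/k}$ in (2). For every population of $(k,\gamma)$-versatile agents,
$$\mathbb E\,\mathrm{err}_{\rm Imp}(f)\le\mathrm{err}_{\rm FB}+\begin{cases}C_g\big(\gamma+\sqrt{Q/k}\big)&\text{(one-sided)},\\ C_g\big(\gamma+Q/k\big)&\text{(two-sided)},\end{cases}$$
where $C_g$ depends only on upper bounds for $L$ and $|b^\star|$.

By Observation 3.1, $f$ competes with every classifier, including those designed with full knowledge of the population.

**Remark 4.5.** Agents need not solve a hard optimization problem. The move in (M3) can be read off from one evaluation of $\Phi$. The bound on $1-I_f$ holds for every affordable accepted move (every upward one, in the one-sided case), whether or not it is a best response.

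## 5 Oracle-free Learning with Estimated $\eta$

Now suppose that $g$ is known and $w^\star$ is estimated. Let $\mathcal Z$ contain every $z$ with $\sum_j\alpha_j|z_j-x_j|\le1$ for some agent in the population.

**Corollary 5.1.** In the setting of Theorem 4.4, let $\widehat w\ge0$ satisfy $\sup_{z\in\mathcal Z}|(\widehat w-w^\star)^\top z|\le\xi$, where $\gamma+4\xi<1$. Build $f$ from the weights $\widehat w/(1+2\xi)$, the link $t\mapsto g((1+2\xi)t)$ and the slack $\gamma+4\xi$. Then the bounds of Theorem 4.4 hold with $\gamma+\xi$ in place of $\gamma$ and a larger $C_g$.

The proof is in Appendix B. Shrivastava et al. (Lemmas F.3–F.5) show that, under their Assumption F.1, the cross-entropy estimator from $n$ pre-deployment samples has $\|\widehat w-w^\star\|_2=O(\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$. The constant depends on the boundedness, smoothness and strong-convexity parameters of that assumption. For bounded $\mathcal Z$, estimation therefore adds $O(n^{-1/2})$ to the excess error over all classifiers. No post-deployment labels are needed.

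## 6 Lower Bounds for All Classifiers

Proofs for this section are in Appendix C. Assume common costs, and define
$$\Delta_K=\begin{cases}\min\Big\{1,\ \min_{k\le d}\big(1-p_k+\sqrt{K/k}\big)\Big\}&\text{(one-sided)},\\[1mm] \min_{k\le d}\big(1-p_k+1/k\big)&\text{(two-sided)}.\end{cases}$$
Write $\Delta=\Delta_1$.

**Theorem 6.1.** Under every classifier, at least $1/9$ of $\Omega_{K,R}$, by volume, consists of agents with $1-I_f>\Delta_K/16$.

So Theorem 4.3 has the optimal dependence on the productivities and on the score range, up to logarithms.

*Proof overview.* Suppose nearly all agents need effort within $\delta$ of $1$. A point partway along an agent's route needs less effort, and such points are rare only if routes use about $1/\delta$ coordinates. Under one-sided costs, required effort is monotone, so each coordinate is used by only an $O(\delta/K)$ fraction of these agents. This forces about $K/\delta^2$ productive features.

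Consider learners that know $\eta$ and the costs, receive $n$ samples from $\mathcal D$, and may use any randomness and computation. The minimax excess error is
$$\mathcal R_n=\inf_{\widehat f}\ \sup_{\mathcal D}\ \Big(\mathbb E\,\mathrm{err}_{\rm Imp}(\widehat f)-\inf_f\mathrm{err}_{\rm Imp}(f)\Big),$$
where the inner infimum is over all classifiers.

**Theorem 6.2 (Minimax rate).** Under Assumption 1, for either cost, every $p$ with $p_2>0$ and every $n\ge0$,
$$\frac{\mu}{144}\,\Delta\ \le\ \mathcal R_n\ \le\ C_g\,\Delta\log^6(2/\Delta).$$

The upper bound uses no samples, and no finite sample improves on it by more than logarithmic factors. Equal productivities give the rates in the introduction. Evenly spaced productivities $p_j=1-(j-1)/d$ give $\widetilde\Theta(d^{-1/3})$ for one-sided costs and $\widetilde\Theta(d^{-1/2})$ for two-sided costs.

Finally, high dimension does not help in this way under Euclidean costs.

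**Proposition 6.3.** Let $c(x,z)=\|z-x\|_2$ and $s(x)=x_1$, and let $x$ be uniform on an axis-parallel box whose first side has length $K$. Then every classifier has $\mathbb E\,I_f\le1/(2K)$, in every dimension.

## 7 Conclusion

With linear-decomposable costs and many productive features, one public classifier does nearly as well as personal targets. Restricting to linear classifiers can forfeit a constant amount of accuracy, even though the outcome law has linear level sets.

Our bounds match only up to logarithms, and the polynomial-time version loses a factor $k^\epsilon$. The constants are large, and agents must control their features precisely. The construction also needs the agents' largest productivity to be known and nearly common. Finally, accepted agents spend almost their entire benefit, so the classifier imposes a nearly maximal burden on them (cf. Milli et al., 2019).

## Appendix A. Proofs from Section 3

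For scores in $[\theta+1,\theta+3]$, equation (1) and the identity $g(\theta)+g(\theta+1)=1$ give
$$\text{excess}\ \ge\ \mu\,\big(1-(I_f)_+\big),\tag{4}$$
whether the agent is accepted or rejected.

**Proof of Proposition 3.2.** Let $f(z)=\mathbf 1\{w^\top z\ge b\}$. If $w=0$, or if costs are one-sided and some $w_j<0$, then no agent pays anything and $I_f\le0$.

Otherwise normalize $\|w\|_\infty=1$. Acceptance costs $(b-w^\top x)_+$, and an agent's improvement is at most what she pays. Write
$$w^\top x=w_1s(x)+\sum_{j\ge2}(w_j-w_1p_j)x_j .$$
The variables $s(x),x_2,\dots,x_d$ are independent and uniform on intervals of length at least $K$. Some coefficient here has absolute value at least $1/2$: if $|w_1|<1/2$, take $j$ with $|w_j|=1$. So $w^\top x$ has density at most $2/K$, and
$$\mathbb E(I_f)_+\le\int_0^1t\,\frac2K\,dt=\frac1K.$$
The second claim follows from (4). ∎

## Appendix B. Proofs from Sections 4 and 5

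Let $X_0$ be a sum of $\ell$ independent $\mathrm{Unif}[0,1]$ variables. Let $X_{t+1}$ be the maximum of $N$ independent copies of $X_t+X_t'$, where $X'_t$ is an independent copy of $X_t$.

**Lemma B.1 (Superconcentration).** There is a number $a$ such that $\Pr(|X_h-a|>u\sigma)\le2e^{-u/4}$ for all $u\ge0$.

*Proof.* Convolutions of log-concave densities are log-concave, and so are their distribution and survival functions (Prékopa, 1973). The maximum of $N$ independent variables with distribution function $F$ has density $NF^{N-1}F'$. By induction, every $X_t$ has a log-concave density.

Put $\sigma_t=\sqrt\ell\,q^t$. We construct numbers $a_t$ with
$$\Pr(X_t\ge a_t)\ge\tfrac12,\qquad\Pr(X_t\ge a_t+u\sigma_t)\le e^{-u}\quad(u\ge0).\tag{5}$$
Take $a_0=\ell/2$. Symmetry and Hoeffding's inequality bound the tail by $\min\{1/2,e^{-2u^2}\}\le e^{-u}$.

Assume (5) for $t$, and let $Z=X_t+X_t'$. The function $H(v)=-\log\Pr(Z\ge v)$ is convex and non-decreasing, and $H(2a_t)\le\log4$. Choose $a_{t+1}>2a_t$ with $H(a_{t+1})=\log N$.

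By (5), $(X_t-a_t)/\sigma_t$ is stochastically dominated by a standard exponential variable. Hence $\Pr(Z\ge2a_t+u\sigma_t)\le(1+u)e^{-u}$. At $u_0=\log N+2\log\log N$ this bound equals $(1+u_0)/(N\log^2N)$, which is less than $1/N$ for $N\ge16$. Therefore $a_{t+1}-2a_t\le u_0\sigma_t$.

By convexity, the slope of $H$ to the right of $a_{t+1}$ is at least
$$\frac{\log N-\log 4}{u_0\sigma_t}=\frac1{\sigma_{t+1}}.$$
Thus $\Pr(Z\ge a_{t+1}+u\sigma_{t+1})\le e^{-u}/N$, and a union bound gives the second part of (5) for $t+1$. The first part holds because $1-(1-1/N)^N\ge1/2$.

It remains to bound the lower tail. Let $a=a_h$, and let $F$ be the distribution function of $X_h$. By (5), $F(a)\le1/2$ and $F(a+2\sigma)\ge1-e^{-2}$. Concavity of $\log F$ gives
$$F(a-u\sigma)\le\big(2-2e^{-2}\big)^{-u/2}\le e^{-u/4}.\qquad∎$$

**Proof of Lemma 4.1.** Distributing sums over maxima writes $\Psi$ as a maximum over *paths*, where a path is a sum of exactly one grade per group. The number of paths satisfies $P_0=1$ and $P_{t+1}=NP_t^2$. So there are $N^{2^h-1}\le N^{m/\ell}\le e^{m/16}$ of them.

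Each grade is a non-decreasing, 1-Lipschitz function of $y_i$. Every path, and hence $\Psi$, therefore increases from $x$ to $z$ by at most
$$\sum_i(y_i(z)-y_i(x))_+\le\sum_jw_j^\star(z_j-x_j)_+.$$
This proves (M1).

Fix the agent and condition on the grouping. For a grade of group $i$, the phase $\tau=(y_i(x)+U)\bmod T$ is uniform on $[0,T)$. The value of the grade at $x$ is $\kappa y_i(x)+(1-\kappa)rV$, where
$$V=\frac\tau r\ \text{ if }\tau<r,\qquad V=\frac{T-\tau}{T-r}\ \text{ if }\tau\ge r.$$
In either case $V$ is conditionally uniform on $[0,1]$. So $V$ is independent of the ramp indicator $\chi=\mathbf 1\{\tau<r\}$, which is Bernoulli$(\kappa)$. The pairs $(V,\chi)$ are independent across grades. When $\chi=1$, the remaining length of the ramp is $r(1-V)$.

*Proof of (M2).* Since $\sum_iy_i=s$, we have
$$\Phi(x)-\kappa s(x)=(1-\kappa)r(X_h-X'_h)$$
for independent copies $X_h,X_h'$. By definition $\omega=8r\sigma\log(4k)$. Lemma B.1 with $u=4\log(4k)$, applied to both copies, shows that (M2) fails with probability at most $1/k$.

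*Proof of (M3).* The hypothesis $\kappa\ge Q/k$ gives $m\ge\kappa m\ge256\log(4k)$. We exclude three events, each of probability at most $1/k$.

1. Some group has no feature with $p_j\ge1-\gamma$. Over the random grouping, this has probability at most $me^{-k/m}\le1/k$.
2. Some path has fewer than $m/4$ grades with $V\le1/2$. By Hoeffding's inequality and a union bound, this has probability at most $e^{m/16}e^{-m/8}\le1/k$.
3. Event 2 does not occur, but the maximizing path at $x$ has fewer than $\kappa m/8$ grades with $V\le1/2$ and $\chi=1$. That path is determined by the $V$'s alone. Conditioning on them, Chernoff's inequality bounds the probability by $e^{-\kappa m/32}\le1/k$.

Outside these events, the remaining ramp lengths on the maximizing path sum to at least $(\kappa m/8)(r/2)=1$. Choose increments $v_i\ge0$ within these lengths, with $\sum_iv_i=1-\gamma$. Raise each $y_i$ by $v_i$ using a feature of productivity at least $1-\gamma$.

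This move costs at most $\sum_iv_i/(1-\gamma)=1$. It raises both the score and the maximizing path by $1-\gamma$. So $\Phi$ rises by at least $1-\gamma$, and by (M1) it rises by exactly that much. ∎

**Proof of Lemma 4.2.** For part 1, take $N=16$, $h=0$ and $\ell=\lfloor k/(2\log k)\rfloor$.

For the other parts, take $\ell=\lceil16\log N\rceil$ and $h$ as large as allowed. Then $k/m\le4\log k$ and $h\le\log_2k$, so
$$mN^h\le k^{1+\log_2N},\qquad Q=O\big(\sqrt{\log N}\;k^{\log_2q}\log^2k\big).$$
For part 2, fix $N$ so large that $\log_2q<\epsilon$. For part 3, take $N=k$. Then $\log q\le(2\log\log k+\log4)/\log(k/4)$, so $k^{\log_2q}\le(\log k)^{2/\log2+o(1)}=O(\log^3k)$. ∎

**Proof of Theorem 4.3.** Both acceptance sets are closed. For (2), monotonicity lets agents restrict to $z\ge x$. In both cases the relevant affordable reports form a compact set, so best responses exist.

If $s(x)<\theta$, the agent cannot pass the linear test, because she can gain at most $1$. Now let $s(x)\ge\theta$, and assume (M2) and (M3). The report in (M3) passes the meter test in (2) or (3). It passes the linear test if $s(x)\ge\theta+\gamma$. This proves part 1.

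Suppose the agent is accepted by (2). Then $x^f\ge x$, so (M1) and (M2) give
$$I_f\ge\Phi(x^f)-\Phi(x)\ge1-\gamma-2\omega-\kappa(s(x)-\theta).$$

Suppose instead that she is accepted by (3). Let $u^+=\sum_jw_j^\star(x^f_j-x_j)_+$ and $u^-=\sum_jw_j^\star(x_j-x^f_j)_+$. Then $I_f=u^+-u^-$, and $u^++u^-\le c(x,x^f)\le1$. By (M1) and (M2),
$$u^+-\tfrac13(u^+-u^-)\ge\tfrac23(1-\gamma)-2\omega,$$
that is, $2u^++u^-\ge2(1-\gamma)-6\omega$. Hence
$$I_f=2(2u^++u^-)-3(u^++u^-)\ge1-4\gamma-12\omega.$$
Substituting $\omega=Q/(2\kappa k)$ proves part 2 in both cases. ∎

**Proof of Theorem 4.4.** We bound the expected excess of each agent. It is zero if $s=s(x)<\theta$. Otherwise, failure of the event in Theorem 4.3 contributes at most $4/k\le Q/k$. Assume that event holds.

A rejected agent has $s<\theta+\gamma$, so by (1) her excess is at most $2L\gamma$. An agent accepted under two-sided costs has excess at most $L(4\gamma+18Q/k)$.

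An agent accepted under one-sided costs has $I_f\ge0$ and
$$1-I_f\le\gamma+\kappa(1+s-\theta)\le\gamma+\kappa(1+|\theta|)(1+|s|).$$
On $[s,s+1]$ we have $g'\le2L/(1+|s|)$. Her excess is therefore at most $2L\gamma+2L(1+|\theta|)\kappa$. Since $|\theta|\le|b^\star|+1$, averaging over the population completes the proof. ∎

**Proof of Corollary 5.1.** Applying the hypothesis at $x$ and $x+e_j/\alpha_j$ gives $|\widehat w_j/\alpha_j-p_j|\le2\xi$. So all agents are $(k,\gamma+4\xi)$-versatile for the weights $\widehat w/(1+2\xi)$. The rescaled link satisfies Assumption 1 with $L$ at most doubled and $|b^\star|$ not increased. Hence Theorem 4.4 applies to the outcome law $\widehat\eta(z)=g(\widehat w^\top z)$.

An agent's first-best error in that model is
$$\min\{g(\widehat w^\top x),\,1-g(\widehat w^\top x+1+2\xi)\},$$
which exceeds her true first-best error by at most $L\xi$. Responses to $f$ do not depend on the outcome law and lie in $\mathcal Z$, where $|\widehat\eta-\eta|\le L\xi$. So replacing $\widehat\eta$ by $\eta$ changes the error of $f$ by at most $L\xi$. ∎

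## Appendix C. Proofs from Section 6

**Proof of Theorem 6.1.** Write $\Omega=\Omega_{K,R}$, so that $\operatorname{vol}\Omega=K(2R)^{d-1}$. Set
$$\delta=\Delta_K/16,\qquad k=\#\{j:p_j>1-4\delta\},\qquad M=1/(4\delta).$$
Since $1-p_k<4\delta$, the definition of $\Delta_K$ gives
$$k\le K/(144\delta^2)\ \text{ (one-sided)},\qquad k\le1/(12\delta)\ \text{ (two-sided)}.\tag{6}$$
Let $G=\{x\in\Omega:I_f\ge1-\delta\}$ and $B=\Omega\setminus G$. We may assume $G\neq\emptyset$.

*Step 1: required effort.* Let $\rho(x)=\inf\{c(x,z):f(z)=1\}$. This function is 1-Lipschitz in $\ell_1$, and it is non-increasing if costs are one-sided. For $x\in G$ put $u=u(x)=(x^f-x)_+$. Such an agent is accepted, so
$$1-\delta\le\sum_jp_ju_j\le\|u\|_1\le\rho(x)\le1.\tag{7}$$
Thus $\sum_j(1-p_j)u_j\le\delta$, which gives $\sum_{j>k}u_j\le1/4$ and $\sum_{j\le k}u_j\ge5/8$. Moreover,
$$\rho(x+te_j)=\rho(x)-t\qquad(0\le t\le u_j).\tag{8}$$
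Here "$\le$" follows by using the report $x^f$, and "$\ge$" from the Lipschitz property.

*Step 2: tight directions.* For any $x$ define
$$J(x)=\{j\le k:\ \rho(x+te_j)=\rho(x)-t\ \text{ for some }t>0\}.$$
If this equality holds for $t$, it holds for all smaller positive $t$, so $J$ is Borel.

We claim that if $x'=x+te_j$ with $t>0$ and $\rho(x')=\rho(x)-t$, then $J(x')\subseteq J(x)$. Indeed, if $t'$ witnesses $i\in J(x')$, then
$$\rho(x+t'e_i)\le\rho(x'+t'e_i)+t=\rho(x)-t',$$
and the reverse inequality always holds.

*Step 3: most points of $G$ have few tight directions.* We show that
$$\operatorname{vol}\{x\in G:|J(x)|>M\}\le\tfrac1{16}\operatorname{vol}\Omega.\tag{9}$$
For two-sided costs this set is empty, since $k\le M$ by (6).

For one-sided costs, fix $j\le k$ and a line parallel to $e_j$. On this line $\rho$ is monotone, and it has derivative $-1$ at almost every point with $j\in J(x)$. By (7), the points of $G$ lie in an interval on which $\rho$ drops by at most $\delta$. So $\{x\in G:j\in J(x)\}$ meets the line in length at most $\delta$.

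The projection of $\Omega$ along $e_j$ has volume $(2R)^{d-1}$ if $j=1$, and $(K+2Rp_j)(2R)^{d-2}$ otherwise. Both are at most $2\operatorname{vol}\Omega/K$. Hence
$$\int_G|J(x)|\,dx\le\frac{2k\delta}K\operatorname{vol}\Omega.$$
By Markov's inequality, the volume in (9) is at most $(8k\delta^2/K)\operatorname{vol}\Omega$. Now (6) gives (9).

*Step 4: double counting.* Let
$$\Omega'=\{x\in\Omega:\ s(x)\le\theta+1+K/2,\ \ x_j\le R-1\text{ for }j\ge2\}.$$
Since $R\ge d$, its volume is $\frac12(1-\frac1{2R})^{d-1}\operatorname{vol}\Omega\ge\frac14\operatorname{vol}\Omega$. Since $K\ge2$, we have $x+te_j\in\Omega$ for all $x\in\Omega'$ and $t\in[0,1]$. Put $G'=\{x\in G\cap\Omega':|J(x)|\le M\}$. By (9),
$$\operatorname{vol}G'\ge\tfrac3{16}\operatorname{vol}\Omega-\operatorname{vol}B.\tag{10}$$
For $x\in G'$, equation (8) shows that at most $M$ of $u_1,\dots,u_k$ are positive. Therefore
$$\sum_{j\le k}(u_j-\delta)_+\ge\tfrac58-M\delta=\tfrac38.$$

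Let $B_j=\{x'\in B:\ j\in J(x'),\ |J(x')|\le M\}$. Take $x\in G'$, $j\le k$ and $\delta<t<u_j(x)$, and put $x'=x+te_j$. Then $\rho(x')<1-\delta$, so $x'\in B$ by (7). By (8) and Step 2, $x'\in B_j$.

Also $t=\rho(x)-\rho(x')$. So for a given $x'$, (7) confines $t$ to an interval of length $\delta$. Changing variables from $(x,t)$ to $(x',t)$ gives
$$\int_{G'}(u_j(x)-\delta)_+\,dx\le\delta\operatorname{vol}B_j .$$
Each point lies in at most $M$ of the sets $B_j$. Summing over $j\le k$,
$$\tfrac38\operatorname{vol}G'\le\delta M\operatorname{vol}B=\tfrac14\operatorname{vol}B.$$
With (10), this yields $\operatorname{vol}B\ge\frac9{80}\operatorname{vol}\Omega>\frac19\operatorname{vol}\Omega$. ∎

**Proof of Theorem 6.2.** *Upper bound.* Take $k=\lceil\Delta^{-2}\rceil$ for one-sided costs and $k=\lceil\Delta^{-1}\rceil$ for two-sided costs. An index attaining $\Delta$ is at least $k$, so $k\le d$ and $1-p_k<\Delta$. Apply Theorem 4.4 with $\gamma=1-p_k$ and part 3 of Lemma 4.2, and then use Observation 3.1. If $k$ is below the absolute constant these results require, then $\Delta$ is bounded below and the claim is trivial.

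*Lower bound.* By Theorem 6.1, inequality (4) and $\Delta_2\ge\Delta$, every classifier has mean excess at least $\mu\Delta/144$ on $\Omega_{2,R}$.

Draw $n'>n$ independent uniform points $x^{(1)},\dots,x^{(n')}$ from $\Omega_{2,R}$, and let $\mathcal D$ be uniform on them. With probability at least $1-n/n'$, the index of a test point does not occur in the learner's sample. The test point is then uniform on the slab and independent of $\widehat f$. Since the excess is never negative,
$$\mathbb E\big[\mathrm{err}_{\rm Imp}(\widehat f)-\mathrm{err}_{\rm FB}\big]\ge(1-n/n')\,\mu\Delta/144.\tag{11}$$

It remains to show that some classifier attains $\mathrm{err}_{\rm FB}$ with high probability. Suppose $x,x'\in\Omega_{2,R}$ and $c(x,x')\le1$. Then $x'_2-x_2\le1$, and
$$\sum_jp_j(x_j-x'_j)_+=\sum_jp_j(x'_j-x_j)_++s(x)-s(x')\le3.$$
So $|x_2-x_2'|\le3/p_2$, which for independent uniform points has probability at most $3/(p_2R)$.

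Thus, with probability tending to $1$ as $R\to\infty$, we have $c(x^{(i)},x^{(i')})>1$ for all $i\ne i'$. In that case, accept $z$ exactly when $z\ge x^{(i)}+e_1$ for some $i$. Each agent can afford only her own target and improves by exactly $1$, so this classifier attains $\mathrm{err}_{\rm FB}$. Letting $R\to\infty$ and then $n'\to\infty$ in (11) proves the bound. ∎

**Proof of Proposition 6.3.** We may assume that the acceptance set is nonempty. Let $\rho$ be the Euclidean distance to it. The function $\rho$ is differentiable almost everywhere, and $\|\nabla\rho\|_2=1$ almost everywhere on $\{\rho>0\}$. In particular, $\{\rho=1\}$ is a null set.

Agents with $\rho=0$ or $\rho>1$ do not move. Almost every agent with $0<\rho<1$ moves to her nearest accepted point, which is $x-\rho\nabla\rho$. Hence
$$I_f=-\tfrac12\,\partial_1\big(\min\{\rho,1\}^2\big)$$
almost everywhere. The integral of the right side over any segment parallel to $e_1$ is at most $1/2$. Averaging over the box gives $\mathbb E\,I_f\le1/(2K)$. ∎
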